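\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FAA}{\mathrm{FAA}}
\newcommand{\FAS}{\mathrm{FAS}}
\newcommand{\CAS}{\mathrm{CAS}}
\newcommand{\Own}{\mathrm{Own}}
\newcommand{\See}{\mathrm{See}}
\newcommand{\Put}{\mathrm{Put}}
\newcommand{\var}[1]{\mathit{#1}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\set}{\mathsf{set}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\nil}{\texttt{nil}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Worst-Case Price of Fast Abort\\ in Fair Mutual Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abortable lock has {\em Fast Abort} if a process that is told to give up is gone within $O(1)$ of its own steps. Jayanti and Jayanti introduced this property along with a fairness condition, Airline First Come First Served (AFCFS). They achieved both from Fetch\&Store (FAS) with $O(1)$ amortized remote memory references (RMRs), but a single attempt at their lock can be arbitrarily expensive.

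We determine the best worst case that such a lock can have. Every deterministic $n$-process AFCFS lock that uses read, write, FAS, and CAS, and aborts within $b$ steps, has an attempt that costs at least $\lfloor (n-1)/2\rfloor/3^b-b$ RMRs. The bound holds in both the CC and DSM models, and the expensive attempt meets no contention. We match it for Fast Abort, where the complexity is $\Theta(n)$ in both models. In the CC model, with variables of unbounded size, we also match the exponential dependence on $b$.

The linear cost disappears if fairness is dropped or Fetch\&Add is allowed. In either case we design a Fast Abort lock with $O(\log n)$ worst-case RMRs in the CC model and polylogarithmically many in the DSM model. Thus, under Fast Abort, fairness is exponentially more expensive than starvation-freedom for FAS and CAS, and Fetch\&Add with $O(\log n)$-bit operands is exponentially better than those two instructions together. Our algorithms are long-lived, but they do not reclaim memory.
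\end{abstract}

\section{Introduction}

A {\em mutual exclusion lock} lets asynchronous processes take turns in a critical section. Its cost is usually measured in {\em remote memory references} (RMRs), on either a cache-coherent (CC) or a distributed shared memory (DSM) machine. An {\em abortable} lock also lets a waiting process withdraw, for instance because a deadline is near \cite{SS}.

Serving processes in order of arrival has typically come free in this measure. The MCS lock is first-come-first-served (FCFS) and costs $O(1)$ RMRs \cite{MCS}. With reads and writes alone, the complexity is $\Theta(\log n)$ with or without FCFS \cite{YA,AHW,DG}. Jayanti's $O(\log n)$ abortable lock is FCFS too \cite{J03}.

Jayanti and Jayanti \cite{JJ} pointed out that a process aborts because it has something urgent to do. They therefore asked for {\em Fast Abort}, meaning withdrawal in a constant number of steps. Their lock has this property, is fair in a sense they call Airline FCFS (AFCFS), and needs only Fetch\&Store (FAS). It costs $O(1)$ RMRs per attempt, but only in the amortized sense. A waiter is woken when its predecessor aborts, and the predecessor may reclaim its place before the waiter looks. So three processes suffice to make one attempt arbitrarily expensive. The applications that need a fast exit for those who leave also care about the worst case for those who stay, which raises the question:

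\begin{quote}
{\sl If a fair lock lets every process leave in $O(1)$ steps, how much must a process that stays be prepared to pay?}
\end{quote}

We show that with FAS and CAS the answer is $\Theta(n)$ RMRs. Fairness, Fast Abort, and the choice of instructions are jointly responsible: relaxing any one of the three brings the cost down to $O(\log n)$ in the CC model.

Section 2 specifies the problem and states the results, and Section 3 proves the lower bound. Sections 4--6 present, verify, and analyze a fair Fast Abort lock based on Fetch\&Add. Section 7 gives the algorithms for FAS and CAS, and Section 8 carries all of the algorithms to the DSM model.

\section{Problem Specification, Previous Research, and Main Results}

\subsection{Specification of abortable mutual exclusion}

There are $n\ge3$ deterministic asynchronous processes. Each step applies one operation to one shared variable. Besides read and write we consider three operations. $\FAS(X,v)$ stores $v$ in $X$ and returns the old value. $\FAA(X,v)$, or Fetch\&Add, adds $v$ to $X$ and returns the old value. $\CAS(X,u,v)$ stores $v$ if $X=u$, and returns the old value. Logarithms are to base 2.

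We follow the specification of \cite{J03,JJ}. An {\em attempt} begins when a process moves from the Remainder section to the Try section. It ends when the process returns to the Remainder, either through the Critical Section (CS) and the Exit section, or through the Abort section. The second route is permitted only after an {\em abort signal}, whose delivery changes only the local state of its recipient. Every lock must have the following properties.

\begin{itemize}
\item \underline{Mutual Exclusion}: No two processes are in the CS together.
\item \underline{Wait-Free Exit}: The Exit section takes a bounded number of steps.
\item \underline{Wait-Free Abort}: A signalled process reaches the Remainder within $b$ of its own steps, for some bound $b$ called the {\em abort-time}. Work done inside the CS is not counted.
\item \underline{Starvation-Freedom}: If processes outside the Remainder keep taking steps and every visit to the CS ends, then every attempt that does not abort enters the CS.
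\end{itemize}

The remaining properties are optional. The {\em doorway} is a prefix of the Try section that takes a bounded number of steps. Cutting a process's sequence of attempts after each one that visits the CS divides the sequence into {\em passages}.

\begin{itemize}
\item \underline{Fast Abort}: The abort-time is $O(1)$, independently of $n$.
\item \underline{FCFS}: If an attempt $a$ that does not abort completes its doorway before an attempt $a'$ begins, then $a'$ does not enter the CS before $a$.
\item \underline{AFCFS}: The same, but required only when $a$ completes its doorway before the {\em passage} containing $a'$ begins.
\end{itemize}

AFCFS thus allows a process that aborts and returns to keep its old place. Our lower bound needs even less.

\begin{itemize}
\item \underline{Bypass at most $k$}: If $z$ completes the doorway of its first attempt before $v$ begins its first attempt, and $z$ is never signalled, then $v$ enters the CS at most $k$ times before $z$ does.
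\end{itemize}

FCFS implies AFCFS, and AFCFS implies bypass 0.

\subsection{Worst-case RMR complexity}

In the DSM model each variable is local to at most one process, and an access by any other process is an RMR. In the CC model every operation other than a read is an RMR and removes the variable from all caches. A read is an RMR if the variable is not in the reader's cache, and it puts the variable there. Caches start empty. The {\em worst-case RMR complexity} of a lock is the supremum of the number of RMRs in one attempt, over all attempts in all runs.

\subsection{Previous research}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|l|l|c|l|l|}
\hline
{\bf Source} & {\bf Primitives} & {\bf Fairness} & {\bf Fast Abort} & {\bf CC} & {\bf DSM}\\ \hline
Jayanti \cite{J03} & CAS & FCFS & & $O(\log n)$ & $O(\log n)$\\ \hline
Alon et al. \cite{AM} & FAA, CAS & & & $O(\frac{\log n}{\log\log n})$ & \\ \hline
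Katzan et al. \cite{KM} & FAA, CAS & & & $O(\frac{\log n}{\log\log n})$ & $O(\frac{\log n}{\log\log n})$\\ \hline
Jayanti et al. \cite{JJ} & FAS & AFCFS & \checkmark & unbounded & unbounded\\ \hline\hline
Theorem \ref{lower} & FAS, CAS & AFCFS & \checkmark & $\Omega(n)$ & $\Omega(n)$\\ \hline
Theorem \ref{tight}(a) & CAS & FCFS & \checkmark & $O(n)$ & $O(n)$\\ \hline
Theorem \ref{escape}(a) & FAS$^*$ & & \checkmark & $O(\log n)$ & $O(\lambda)$\\ \hline
Theorem \ref{escape}(b) & FAA$^*$ & AFCFS & \checkmark & $O(\log n)$ & $O(\lambda\log n)$\\ \hline
\end{tabular}
\caption{Worst-case RMR complexity of long-lived abortable locks. FAA operands have $O(\log n)$ bits, and $\lambda=\log n\,(\log\log n)^2$. In the starred rows the DSM version uses both FAS and CAS.}
\label{table}
\end{table}

Table \ref{table} lists the closest work. The best published worst-case bound for deterministic abortable locks is $O(\log_W n)$, using FAA on $W$-bit words. It is due to Alon and Morrison for CC \cite{AM}, and to Katzan and Morrison for both models \cite{KM}. For $W=\Theta(\log n)$ neither lock has Fast Abort, and neither long-lived lock is FCFS. The CQS framework \cite{CQS} offers fair cancellation, and skips cancelled waiters in constant time when there is no contention. We know of no earlier Fast Abort lock with a sublinear worst-case bound, except by means of polynomially wide FAA.

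The known lower bounds are at most logarithmic. They are $\Omega(\log n)$ for locks built from reads, writes, and CAS \cite{AHW}, and $\Omega(\log n/\log\log n)$ for abortable test-and-set from registers \cite{EW}. Neither covers FAS.

Our lower bound uses the scheduling idea of Jayanti's $\Omega(\log n)$ bound for the wakeup problem \cite{J98}: if the steps of each round are suitably ordered, knowledge grows by only a constant factor per round. We apply this to the aborting processes alone, and charge a later arrival for what they had no time to learn. Ideas borrowed for the algorithms are credited where they are used.

\subsection{Our results}

\begin{theorem}\label{lower}
Suppose a lock uses read, write, FAS, and CAS, on any number of variables of any size. If it has abort-time $b$, bypass at most $k$, and worst-case RMR complexity $r$ in either the CC or the DSM model, then
\[(k+1)\,r\ \ge\ \frac{\lfloor (n-1)/2\rfloor}{3^{b}}-b.\]
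In particular, AFCFS and Fast Abort together force $r=\Omega(n)$.
\end{theorem}

So amortization in \cite{JJ} is unavoidable. Moreover, with these instructions, an AFCFS lock with $r\le n^{1-\Omega(1)}$ needs abort-time $\Omega(\log n)$. The next theorem shows how close the bound is to the truth. Throughout, $\lambda=\log n\,(\log\log n)^2$.

\begin{theorem}\label{tight}
(a) There is an FCFS lock with Fast Abort that uses CAS and has $O(n)$ worst-case RMR complexity in both models.

(b) For every integer $\beta\in[0,\lceil\log n\rceil]$ there is an FCFS lock with abort-time $O(\beta+1)$ that uses FAS and CAS on variables of unbounded size. Its worst-case RMR complexity is $O((\beta+1)\lceil n/2^\beta\rceil+\log n)$ in CC and $O((\beta+1)\lceil n/2^\beta\rceil\lambda)$ in DSM.
\end{theorem}

For fair locks with these instructions, the optimal CC complexity is therefore $n/2^{\Theta(b)}$ for all $b$ between a sufficiently large constant and $\frac12\log n$.

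\begin{theorem}\label{escape}
(a) There is a starvation-free lock with Fast Abort that uses FAS and has $O(\log n)$ worst-case RMR complexity in CC. With CAS added, it achieves $O(\lambda)$ in DSM.

(b) There is an AFCFS lock with Fast Abort that uses FAA with $O(\log n)$-bit operands and has $O(\log n)$ worst-case RMR complexity in CC. With FAS and CAS added, it achieves $O(\lambda\log n)$ in DSM.
\end{theorem}

All of our algorithms also use reads and writes, and assume an unbounded supply of initialized memory. Except in Theorem \ref{tight}(b), a variable holds $O(\log n)$ bits plus at most one pointer or one counter bounded by the number of attempts. We do not claim that the bounds in Theorem \ref{escape} are optimal.

\section{A Linear Lower Bound for FAS and CAS}

The idea is to let half of the processes line up and then abort simultaneously. A newcomer must make sure that every one of them has left. We arrange the aborts so that no variable can vouch for more than $3^b$ departures.

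\subsection{The run}

Let $m=\lfloor(n-1)/2\rfloor$. Choose disjoint sets $Z$ and $V$ of $m$ processes each, and one more process $p_0$. First $p_0$ runs alone into the CS. Then the processes of $Z$ complete their doorways one by one. Then $p_0$ exits. Call the resulting configuration $C$. No process of $Z$ has entered the CS, and no process of $V$ has taken a step.

From $C$, signal all of $Z$ and proceed in {\em rounds}. In a round, each process of $Z$ that is not yet in the Remainder takes one step. The steps are ordered as follows:
\begin{enumerate}
\item reads, and CAS operations that would not change the value their variable had at the start of the round;
\item the other CAS operations;
\item writes and FAS operations.
\end{enumerate}
After at most $b$ rounds every process is in the Remainder. Let $E$ be this sequence of steps.

A step is {\em modifying} if it is a write, a FAS, or a CAS that changes its variable. Among the operations of class 2 on a given variable, the first changes the value and the rest therefore fail. Hence {\em a modifying CAS is the first modifying step on its variable in its round}.

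\subsection{What a variable can vouch for}

For a step $s$ of $E$, let $\var{prev}(s)$ be the preceding step of the same process in $E$. Let $\var{src}(s)$ be the last modifying step of $E$ before $s$ on the same variable. We define three sets of steps by recursion along $E$, where a set is empty if its argument does not exist:
\begin{align*}
\Own(s)&=\{s\}\cup\See(\var{prev}(s)),\\
\See(s)&=\Own(s)\cup\Put(\var{src}(s)),\\
\Put(s)&=\begin{cases}\Own(s)&\text{if $s$ is a write or a FAS,}\\ \See(s)&\text{if $s$ is a modifying CAS.}\end{cases}
\end{align*}
Informally, these steps suffice for $s$ to be issued, to find the same value, and to leave the same value, respectively. The value that a FAS leaves does not depend on the value it finds. This is what fails for FAA.

\begin{lemma}\label{size}
If $s$ is in round $t$, then $\Own(s)$, $\Put(s)$ (when defined), and $\See(s)$ contain steps of at most $3^{t-1}$, $2\cdot3^{t-1}$, and $3^t$ processes, respectively.
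\end{lemma}

\begin{proof}
We use induction along $E$. If $t=1$ then $\Own(s)=\{s\}$. Otherwise $\var{prev}(s)$ is a step of the same process in round $t-1$, which gives the first bound. For a write or FAS, the second bound follows from the first. For a modifying CAS, $\var{src}(s)$ is absent or lies in an earlier round, so it contributes at most $3^{t-1}$ further processes. The third bound is the sum of the first bound for $s$ and the second for $\var{src}(s)$.
\end{proof}

For a set $X$ of variables, let $S(X)$ be the union of the sets $\Put(s)$, where $s$ ranges over the last modifying steps in $E$ of the variables in $X$.

\begin{lemma}\label{prune}
Starting from $C$, signal only the processes that have a step in $S=S(X)$, and schedule only the steps of $S$, in their order in $E$. This is a legal run, and it leaves every variable of $X$ with the value it has after $E$.
\end{lemma}

\begin{proof}
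Call $s\in S$ {\em informed} if $\See(s)\subseteq S$. By induction on the definitions, every $s\in S$ has $\Own(s)\subseteq S$, and every $s\in S$ other than a write or FAS is informed. It follows that, for $s\in S$, all earlier steps of the same process in $E$ belong to $S$ and are informed. We show by induction along $S$ that in the new run:
\begin{enumerate}
\item[(i)] $s$ applies the same operation to the same variable as in $E$;
\item[(ii)] if $s$ is informed, it finds the same value as in $E$;
\item[(iii)] $s$ is modifying if and only if it is modifying in $E$, and then it leaves the same value.
\end{enumerate}
For (i), the process has received the same signal and, by (ii), the same responses as in $E$. For (ii), $\var{src}(s)$ is in $S$ if it exists. By (iii) for earlier steps, it is still the last modifying step on the variable and leaves the same value. If it does not exist, the variable has its value from $C$ in both runs. For a write or FAS, (iii) follows from (i). Every other step is informed, so (iii) follows from (i) and (ii).

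Finally, let $x\in X$. If $E$ modifies $x$, its last modifying step is in $S$. Otherwise neither run modifies $x$. In both cases (iii) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
$E$ modifies at most $mb$ variables. So some $v\in V$ has at most $b$ of them in its DSM partition. For the CC model take any $v\in V$. After $E$, let $v$ run alone and unsignalled through $k+1$ attempts. All other processes are in the Remainder, so each attempt enters the CS and completes. Let $X$ be the set of variables that $v$ accesses, and let $x$ be the number of these that $E$ modifies.

Suppose that $x\cdot3^b<m$. By Lemma \ref{size}, some $z\in Z$ has no step in $S(X)$. In the run of Lemma \ref{prune}, $z$ has completed its doorway, has not been signalled, and has not entered the CS. The variables of $X$ have the same values as after $E$. So $v$, running alone, takes the same steps as before and enters the CS $k+1$ times ahead of $z$. This contradicts the bypass bound.

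Hence $x\ge m/3^b$. In CC, the first access by $v$ to each of these $x$ variables is an RMR. In DSM, at least $x-b$ of them are remote to $v$. So the $k+1$ attempts cost at least $m/3^b-b$ RMRs in total.
\end{proof}

Since $v$ is alone throughout its attempts, the bound also rules out any complexity that depends only on point contention, for constant $b$ and $k$.

\section{An $O(\log n)$ Algorithm from Fetch\&Add}

\subsection{Latches}

All waiting in our algorithms is done on {\em latches}. A latch is set at most once, and it is {\em raised} from the first step of $\set$ onward. The operation $\test$ reports whether the latch is raised. A $\wait$ returns only if the latch is raised. If the latch is set and processes keep taking steps, every $\wait$ returns unless it is cancelled. Setting, testing, and cancelling take $O(1)$ steps. In the CC model a boolean variable is a latch, and a $\wait$ costs at most two RMRs. Section \ref{dsm} builds latches for DSM.

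Each algorithm has one procedure, {\sc Leave}, that serves as both Exit and Abort. A process looks for the abort signal on entering a $\wait$, during a $\wait$, and at the start of each iteration of a {\bf for} loop. If it finds the signal, it cancels any $\wait$ in progress and then runs {\sc Leave}.

\subsection{Intuitive description of the main ideas}

A counter can vouch for any number of departures, but a departing process has time to update only $O(1)$ counters. So we let each waiter be counted in one {\em bucket}, and we have the waiters who stay do the work of sorting.

Arrivals collect in a {\em group} and draw tickets. A process that aborts and returns to the same group keeps its ticket. AFCFS permits this, and it keeps all tickets below $n$. When the previous group has finished, the group is closed and its members are placed in one bucket, the root of a binary tree whose leaves are the tickets.

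Only the leftmost bucket is ever opened. Its occupants wake up and move one level toward their own leaves. The last one out replaces the bucket by its two children. When a leaf is opened, its occupant enters the CS. A process is thus woken once per level, however many others abort. This lazy splitting resembles the radix heap \cite{AMOT}.

The process that empties a bucket must find the next one in $O(1)$ steps. At most two buckets exist on each level at any time, so the set of buckets fits in one word of $O(\log n)$ bits. As in \cite{AM}, a single FAA both updates this bit mask and reads it.

\subsection{The algorithm and line-by-line commentary}

Let $h=\lceil\log n\rceil$ and $B=n+1$. A {\em node} is a binary string of length at most $h$, the root is the empty string $\eps$, and tickets are written with $h$ bits. The root has weight $w(\eps)=1$. A node $u$ of length $j\ge1$ has weight $w(u)=2^{2j}$ if it ends in 0, and $w(u)=2^{2j-1}$ if it ends in 1.

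\begin{algorithm}[ht]
\caption{An AFCFS lock with Fast Abort from Fetch\&Add.}\label{algfaa}
\small
{\bf Shared:} an integer $G$, initially $B$; latches $\var{done}_0,\var{done}_1,\ldots$, with only $\var{done}_0$ initially raised.

{\bf Shared, one copy per group $g\ge1$} (the code refers to the caller's group): $\var{next}=0$, $\var{elect}=0$, $M=1$; $\var{count}[\eps]=B$, and $\var{count}[u]=1$ for $u\ne\eps$; an unraised latch $\var{open}[u]$ for each node $u$.

{\bf Local, kept between attempts:} $t$, and $\var{last}$ (initially 0).
\begin{tabbing}
00.\ \ \=\quad\ \=\quad\ \=\kill
\>\underline{\sc Try}\\
1.\>$g\gets\lfloor\FAA(G,1)/B\rfloor$;\ \ $u\gets\eps$\\
2.\>{\bf if} $g\ne\var{last}$ {\bf then} $\{\,t\gets\FAA(\var{next},1)$;\ \ $\var{last}\gets g\,\}$\\
3.\>$\wait(\var{done}_{g-1})$\\
4.\>{\bf if} $\FAA(\var{elect},1)=0$ {\bf then}\\
5.\>\>$c\gets\FAA(G,B)\bmod B$\\
6.\>\>$\FAA(\var{count}[\eps],c-B)$;\ \ $\set(\var{open}[\eps])$\\
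7.\>$\wait(\var{open}[\eps])$\\
\>{\bf while} $|u|<h$ {\bf do}\\
8.\>\>$u'\gets$ the prefix of $t$ of length $|u|+1$;\ \ $\FAA(\var{count}[u'],1)$\\
9.\>\>{\sc Release}$(u)$;\ \ $u\gets u'$\\
10.\>\>$\wait(\var{open}[u])$\\[3pt]
\>\underline{\sc Leave}\\
11.\>{\bf if} $\lfloor\FAA(G,-1)/B\rfloor>g$ {\bf then} {\sc Release}$(u)$\\[3pt]
\>\underline{{\sc Release}$(u)$}\\
12.\>{\bf if} $\FAA(\var{count}[u],-1)\ne1$ {\bf then return}\\
13.\>{\bf if} $|u|=h$ {\bf or not} $\test(\var{open}[u])$ {\bf then} $\{\,${\sc Retire}$(u)$;\ \ {\bf return}$\,\}$\\
14.\>$\FAA(M,\ w(u0)+w(u1)-w(u))$\\
15.\>{\bf if} $\FAA(\var{count}[u1],-1)=1$ {\bf then} {\sc Retire}$(u1)$\\
16.\>{\bf if} $\FAA(\var{count}[u0],-1)=1$ {\bf then} {\sc Retire}$(u0)$ {\bf else} $\set(\var{open}[u0])$\\[3pt]
\>\underline{{\sc Retire}$(u)$}\\
17.\>$m\gets\FAA(M,-w(u))-w(u)$\\
18.\>{\bf if} $m=0$ {\bf then} $\set(\var{done}_g)$\\
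19.\>{\bf else if} $m<w(u)$ {\bf then} $\set(\var{open}[u_1\cdots u_{j-1}1])$, where $2^{2j-1}$ is the highest bit of $m$
\end{tabbing}
\end{algorithm}

The code is Algorithm \ref{algfaa}. The variable $G$ packs the number of the group now forming, $\lfloor G/B\rfloor$, with the number of attempts in progress, $G\bmod B$. Lines 1 and 2 are the doorway, where an attempt joins a group and obtains a ticket. Once the previous group is done (Line 3), one attempt is elected (Line 4). It closes the group and learns its size in a single step (Line 5), and then initializes and opens the root (Line 6).

Lines 7--10 descend the tree. A process adds itself to the child before it releases the parent, so it is always counted somewhere. At Line 11 a departing process learns whether its group has closed, and if so it releases its bucket.

A process that brings a count to zero disposes of the bucket. A leaf or an unopened bucket is retired (Line 13). Any other bucket is split (Line 14). Each child's count starts with one extra unit, which keeps it positive while occupants may still arrive, and Lines 15 and 16 remove these units. Whoever retires the leftmost bucket opens the next one or declares the group done (Lines 17--19).

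\section{Proof of Correctness}

An attempt is {\em present} from Line 1 until its FAA at Line 11, and its {\em group} is its value of $g$. At most $n<B$ attempts are present, so $G\bmod B$ counts them and only Line 5 changes $\lfloor G/B\rfloor$. Line 5 is executed at most once per group, and we say that it {\em closes} the group. By induction, while $\lfloor G/B\rfloor=e$, the closed groups are $1,\ldots,e-1$ and no attempt has a group above $e$. So closing $g$ moves $\lfloor G/B\rfloor$ from $g$ to $g+1$.

The {\em members} of $g$ are its attempts that are present when it closes. Only members get past Line 7, and the test at Line 11 succeeds exactly for members. A process draws at most one ticket per group, so the members have distinct tickets in $[0,n)$.

Fix a group. A member {\em holds} the root from the closing onward, and holds $u'$ from its Line 8 onward. In each case it stops holding the node when it executes Line 12 on it. Thus every present member holds a prefix of its ticket. A node {\em dies} when its count becomes zero, and the process responsible is its {\em killer}. The {\em frontier} $F$ is initially $\{\eps\}$. Line 14 replaces $u$ by $u0$ and $u1$ in $F$, and Line 17 removes $u$ from $F$. The following invariant is proved in Appendix A.

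\begin{theorem}\label{inv}
For every group $g$, the following hold at all times.
\begin{enumerate}
\item[$I_1)$] A node enters $F$ at most once and dies at most once. It is in $F$ when it dies, is never held afterwards, and is removed from $F$ only by its killer.
\item[$I_2)$] $M=\sum_{u\in F}w(u)$. If $F\ne\emptyset$, it consists of one node $f$, the {\em head}, and possibly some nodes $x1$ such that $x0$ is a prefix of $f$ or equal to $f$. The head remains the head until it leaves $F$.
\item[$I_3)$] Only the process that made $u$ the head (for the root, the process that closes $g$) sets $\var{open}[u]$. It goes on to do so, once, unless it kills $u$ at Line 16.
\item[$I_4)$] Every held node has a prefix, possibly itself, in $F$.
\item[$I_5)$] If $\var{done}_g$ is raised, then $g$ is closed and no attempt of a group $\le g$ is present.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{first}
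While an attempt with group $g$ and ticket $t$ is in the CS, no attempt of a smaller group is present, and every other present attempt of group $g$ has a larger ticket.
\end{lemma}

\begin{proof}
The first claim follows from Line 3 and $I_5$. The attempt holds the leaf $t$ and has seen $\var{open}[t]$ raised, so by $I_1$--$I_3$ that leaf is the head. Any other present attempt of group $g$ is a member, with some ticket $t'\ne t$. By $I_4$, $t'$ has a prefix in $F$. By $I_2$ this prefix is $x1$ for some prefix $x0$ of $t$. So $t'>t$.
\end{proof}

\begin{corollary}
Algorithm \ref{algfaa} satisfies mutual exclusion.
\end{corollary}

\begin{proof}
By Lemma \ref{first}, an attempt in the CS has the strictly least pair (group, ticket) among the present attempts.
\end{proof}

\begin{theorem}
Algorithm \ref{algfaa} satisfies AFCFS.
\end{theorem}

\begin{proof}
Let $a$ be an attempt that does not abort, with group $g$ and ticket $t$. Suppose it completes its doorway before a passage $\pi'$ begins. Let $a'$ be the attempt of $\pi'$ that enters the CS, with group $g'$ and ticket $t'$. Then $g'\ge g$.

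Suppose $g'=g$. A group is closed before any of its attempts enters the CS, so the next attempt by that process joins a later group. Hence all attempts of one process in one group lie in a single passage. So $t'$ was drawn during $\pi'$, and $t'>t$.

In either case Lemma \ref{first} shows that $a$ is no longer present when $a'$ enters the CS. So $a$ has already been in the CS.
\end{proof}

\subsection{Proof of starvation freedom}

\begin{theorem}
Algorithm \ref{algfaa} is starvation-free.
\end{theorem}

\begin{proof}
We first show that if $g$ closes, then $\var{done}_g$ is eventually set. By $I_1$, $F$ changes finitely often. Suppose its final value has a head $u$. Then $u$ never dies, since its killer would remove it from $F$. So the extra amount in $\var{count}[u]$ is removed at Line 6, 15, or 16, and by $I_3$ the latch $\var{open}[u]$ is set. The latch $\var{done}_{g-1}$ is raised already. Every holder of $u$ therefore releases it eventually, by descending, exiting, or aborting. But then $u$ dies, a contradiction. So $F$ becomes empty, and Line 18 sets $\var{done}_g$.

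Now take an attempt of group $g$ that does not abort. Either $g=1$ or group $g-1$ is closed, so the attempt passes Line 3. Hence $g$ closes and $\var{done}_g$ is eventually set. By $I_5$ the attempt is then no longer present, so it has passed through the CS.
\end{proof}

\section{Complexity Analysis}\label{cost}

\begin{proof}[Proof of Theorem \ref{escape}(b) for CC]
{\sc Leave}, {\sc Release}, and {\sc Retire} contain no loop, recursion, or $\wait$. In the Try section, a process is always within $O(1)$ steps of a $\wait$ or of the CS. This gives Fast Abort and Wait-Free Exit. An attempt performs at most $h+2$ waits and $O(h)$ other steps, so it incurs $O(\log n)$ RMRs. Every FAA operand has absolute value $O(4^h)=O(n^2)$.
\end{proof}

\section{Algorithms for FAS and CAS}

We describe the first two locks for $k$ {\em ports}. A port is used by one attempt at a time, but successive attempts on it may belong to different processes. An ordinary lock has one port per process. Likewise, a latch has $k$ ports if each $\wait$ is assigned one of $k$ ports, and waits on the same port, including their cancellations, never overlap.

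In both locks, each attempt $a$ allocates a fresh record with a latch $a.\var{gone}$, and {\sc Leave} is just $\set(a.\var{gone})$. So both have Fast Abort. We say that $a$ has {\em left} once this latch is raised.

\subsection{An FCFS lock with $O(n)$ RMRs}

This is a bakery lock \cite{Lam}. A process never waits for another to choose a number. It chooses one on the other's behalf, in the way that timestamps are assigned in \cite{Wei}.

\begin{algorithm}[ht]
\caption{The Try section of attempt $a$ on port $i$.}\label{algbak}
\small
{\bf Shared:} $T=0$; $A[1..k]$, initially $\nil$; a field $\var{stamp}$ in each record, initially $\bot$.
\begin{tabbing}
00.\ \ \=\quad\ \=\kill
1.\>$A[i]\gets a$;\ \ $s\gets$ {\sc Stamp}$(a)$;\ \ $\CAS(T,s,s+1)$\qquad (the doorway)\\
2.\>{\bf for} each $j\ne i$ {\bf do} $\{\,x_j\gets A[j]$;\ \ {\bf if} $x_j\ne\nil$ {\bf then} $s_j\gets$ {\sc Stamp}$(x_j)\,\}$\\
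3.\>{\bf for} each $x_j\ne\nil$ with $(s_j,j)<(s,i)$, in decreasing order of $(s_j,j)$, {\bf do} $\wait(x_j.\var{gone})$\\[3pt]
\>{\sc Stamp}$(x)$:\ \ $c\gets T$;\ \ $\CAS(x.\var{stamp},\bot,c)$;\ \ {\bf return} $x.\var{stamp}$
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{bakery}
Algorithm \ref{algbak} is an FCFS lock. An attempt performs $O(k)$ waits and other steps, and each latch needs only one port.
\end{lemma}

\begin{proof}
The {\em key} of an attempt is the pair (stamp, port), ordered lexicographically. $T$ never decreases, and it exceeds $a$'s stamp once $a$ completes Line 1. An attempt's stamp is read from $T$ after the attempt is written into $A$. So an attempt written into $A$ after $a$'s doorway has a larger stamp than $a$. In particular, keys are distinct.

Let $x$ have a smaller key than $a$. Then $x$ was written into $A$ before $a$ began Line 2. Either $a$ finds it there, or $x$ has been overwritten and so has left. Hence $a$ enters the CS only after every attempt with a smaller key has left. This gives mutual exclusion and FCFS. Waits are only for smaller keys, so starvation-freedom follows by induction on keys.

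Suppose $a$ and $a'$ both wait on $x.\var{gone}$, and $a$ has the smaller key of the two. The key of $a$ lies between those of $x$ and $a'$. By the order in Line 3, $a$ has left before $a'$ begins this wait. So the two waits do not overlap.
\end{proof}

\subsection{An $O(\log n)$ lock without FCFS}

This is a tournament lock \cite{YA} on a binary tree of height $\lceil\log k\rceil$, with a leaf for each port. Raising one latch gives up all the nodes that an attempt has won.

\begin{algorithm}[ht]
\caption{The Try section of attempt $a$.}\label{algtour}
\small
{\bf Shared, per internal node $x$:} $\var{tail}[x]=(\nil,0)$ and $\var{rival}[x,0]=\var{rival}[x,1]=\nil$.
\begin{tabbing}
00.\ \ \=\quad\ \=\kill
\>{\bf for} each node $x$ above the port's leaf, bottom-up, entered from side $d\in\{0,1\}$, {\bf do}\\
1.\>\>$(y,e)\gets\FAS(\var{tail}[x],(a,d))$\\
2.\>\>{\bf if} $e\ne d$ {\bf then} $\var{rival}[x,d]\gets y$ {\bf else} $y\gets\var{rival}[x,d]$\\
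3.\>\>{\bf if} $y\ne\nil$ {\bf then} $\wait(y.\var{gone})$
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{tour}
Algorithm \ref{algtour} is a starvation-free lock. An attempt performs $O(\log k)$ waits and other steps, and each latch needs only $\lceil\log k\rceil$ ports.
\end{lemma}

\begin{proof}
An attempt {\em owns} its leaf from its start, and owns $x$ from the end of its iteration for $x$, in both cases until it leaves. We show by induction on height that a node has at most one owner at a time.

Assume this for the children of $x$. Then attempts from one side visit $x$ one at a time, and each that executes Line 1 completes Line 2 before leaving. So after Line 2, $y$ is the attempt from the other side whose FAS on $\var{tail}[x]$ most recently preceded that of $a$, or $\nil$ if there is none. Suppose $a$ and $a'$ own $x$ together, and $a'$ performed its FAS first. They own different children, and no attempt has followed $a'$ on its side. So $a$ waited for $a'$ to leave, a contradiction. At the root this is mutual exclusion.

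If some attempts wait forever, consider the highest node where this happens, and the one among them whose FAS there came first. The attempt $y$ it waits for performed its FAS there earlier. So $y$ waits forever neither there nor higher up, and it eventually leaves, a contradiction.

All waits on $y.\var{gone}$ at a given level are made by owners of one particular node, so they do not overlap. We use the level as the port.
\end{proof}

In the CC model, Lemmas \ref{bakery} and \ref{tour} prove Theorems \ref{tight}(a) and \ref{escape}(a).

\subsection{Trading abort-time for RMRs}\label{trade}

Divide the processes into $\lceil n/2^\beta\rceil$ blocks of size at most $2^\beta$. Each block keeps a {\em log}. Any process can read the log in one step, and a process of the block can append to it in $O(\beta+1)$ steps.

The log is the standard double-refresh tree \cite{ADT,J02}, which we recall. Every node of a binary tree over the block stores a sequence, and the sequence at the root is the log. A process appends a unique entry to its leaf, and then refreshes each ancestor twice, bottom-up. A refresh reads the node, reads its children, and tries by CAS to extend the node with the children's entries that it lacks. If either CAS succeeds, the entry is in the node. If both fail, some other refresh succeeded that read the node after our first read of it, and that refresh carried the entry up. An append is never interrupted by an abort.

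The entries are arrivals and departures of attempts. For a log $H$, let $Q(H)$ list the attempts that have arrived and not departed, in order of arrival. The {\em rank} of a departure is the attempt's position in $Q$ just before it departs, counting from 1. For $0\le i\le\beta$, let $N_i(H)$ be the number of departures of rank at most $2^i$.

Algorithm \ref{algblock} puts an FCFS gate in front of the tournament lock. As in \cite{LH}, a process first notes who is there and only then announces itself.

\begin{algorithm}[ht]
\caption{An FCFS lock with abort-time $O(\beta+1)$; code for attempt $a$.}\label{algblock}
\small
{\bf Shared:} the logs; latches $\var{bell}[j,i,\ell]$; an $n$-port instance $L$ of Algorithm \ref{algtour}.
\begin{tabbing}
00.\ \ \=\quad\ \=\quad\ \=\kill
\>\underline{\sc Try}\\
1.\>{\bf for} each block $j$ {\bf do} $\{\,$read its log $H$;\ \ $S_j\gets Q(H)\,\}$\\
2.\>append $a$'s arrival to the log of its block\qquad (end of the doorway)\\
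\>{\bf for} each block $j$ {\bf do repeat}\\
3.\>\>read the log $H$ of block $j$;\ \ $c\gets|S_j\cap Q(H)|$;\ \ {\bf if} $c=0$ {\bf then} go to the next block\\
4.\>\>$i\gets\lfloor\log c\rfloor$;\ \ $\wait(\var{bell}[j,i,\lfloor N_i(H)/2^i\rfloor+1])$\\
5.\>run the Try section of $L$\\[3pt]
\>\underline{\sc Leave}\\
6.\>{\bf if} Line 5 was started {\bf then} run {\sc Leave} of $L$\\
7.\>{\bf if} Line 2 was executed {\bf then}\\
8.\>\>append $a$'s departure to the log of its block $j$, and read that log\\
9.\>\>set every $\var{bell}[j,i,\ell]$ such that this departure increased $N_i$ to $\ell\cdot2^i$
\end{tabbing}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{tight}(b) for CC]
Mutual exclusion comes from $L$. Line 9 sets at most $\beta+1$ latches, so the abort-time is $O(\beta+1)$. If $a$ completes Line 2 before $a'$ begins, then $a'$ reaches Line 5 only after $a$ departs. This is FCFS.

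At any time after Line 1, $S_j\cap Q(H)$ consists of the first $c$ elements of $Q(H)$. Consider a wait at Line 4, where $2^i\le c$. If all these $c$ attempts depart, the last $2^i$ to do so have rank at most $2^i$. So $N_i$ reaches its next multiple of $2^i$, and the awaited bell is set. Every attempt in $S_j$ arrived before $a$ did. By induction on arrival time, and because $L$ is starvation-free, every attempt that arrives eventually departs. This gives starvation-freedom.

We claim that an attempt executes Line 4 at most twice for each pair $(j,i)$. Since $c$ never increases, three executions would follow three consecutive reads with $2^i\le c<2^{i+1}$. Between the first read and the third, $N_i$ reaches two new multiples of $2^i$. So more than $2^i$ departures of rank at most $2^i$ occur. As $c\ge2^i$ throughout, each of them decreases $c$. This leaves $c<2^i$, a contradiction.

Outside $L$, an attempt therefore performs $O((\beta+1)\lceil n/2^\beta\rceil)$ waits and other steps. The lock $L$ adds $O(\log n)$ RMRs.
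\end{proof}

\section{The DSM Model}\label{dsm}

It remains to implement latches in DSM. A setter has time to wake only $O(1)$ waiters, and any particular waiter may have cancelled.

For one port we use the signal object of \cite{JJJ}, which consists of a flag and a pointer. A waiter allocates a fresh local boolean, writes its address into the pointer, and reads the flag. If the flag is false, it spins on the boolean. To cancel, it simply stops. The setter writes {\em true} into the flag, reads the pointer, and writes {\em true} into the boolean named there, if any. The operation $\test$ reads the flag. If a waiter reads a false flag, the setter reads the pointer afterwards, and no one overwrites the pointer while that wait lasts. So this is a one-port latch in which a $\wait$ costs $O(1)$ RMRs.

\begin{lemma}\label{latch}
A $k$-port Fast Abort lock with worst-case DSM complexity $r$ yields a $k$-port latch in which a $\wait$ costs $r+O(1)$ RMRs.
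\end{lemma}

\begin{proof}
Combine a private instance of the lock with a one-port latch, to which $\set$ and $\test$ are applied directly. To wait, a process acquires the lock, waits on the one-port latch, and leaves the lock. To cancel, it cancels the inner wait, if any, and aborts or exits the lock. This takes $O(1)$ steps. Mutual exclusion keeps the inner waits from overlapping. If the latch is set, every inner wait ends, so by starvation-freedom every uncancelled $\wait$ returns.
\end{proof}

These latches never let a $\wait$ return before the flag is raised, whether or not the ports are respected. That is the only property used to establish the port bounds in Lemmas \ref{bakery} and \ref{tour}, so the following composition is not circular.

\begin{proof}[Proof of the DSM bounds in Theorems \ref{tight} and \ref{escape}]
Algorithm \ref{algbak} with one-port latches costs $O(k)$ RMRs, which is Theorem \ref{tight}(a).

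By Lemmas \ref{tour} and \ref{latch}, a family of $k$-port Fast Abort locks of cost $r(k)$ yields another of cost $O(\log k\cdot r(\lceil\log k\rceil))$. Starting from $r(k)=O(k)$, one application gives $O(\log^2k)$, and a second gives $O(\log k\,(\log\log k)^2)$. With $k=n$ this is Theorem \ref{escape}(a).

Lemma \ref{latch} now supplies $n$-port latches of cost $O(\lambda)$. Using them in Algorithms \ref{algfaa} and \ref{algblock}, with the counts of waits from Sections \ref{cost} and \ref{trade}, gives Theorems \ref{escape}(b) and \ref{tight}(b). Locks and latches are nested to constant depth, so all abort-times change by at most a constant factor.
\end{proof}

\appendix
\section{Proof of the Invariant}

\begin{proof}[Proof of Theorem \ref{inv}]
We use induction on $g$. The process that closes $g$ has seen $\var{done}_{g-1}$ raised. By $I_5$ for $g-1$, or trivially if $g=1$, the value $c$ at Line 5 is exactly the number of members of $g$.

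So $\var{count}[u]$ is the number of holders of $u$ plus an extra amount, which we call the {\em guard} of $u$. The root's guard is $B$ before the closing and $B-c\ge1$ after it, and Line 6 removes it. That step does not kill the root, because the process executing it is a holder. Every other guard is 1, and is removed at Line 15 or 16.

\medskip\noindent{\em Proof of $I_1$.}
We use induction on depth. The root starts in $F$ and gains no holders after the closing. So its count reaches zero at most once and stays there. A child of $u$ gains holders only from among the current holders of $u$, hence only before $u$ dies. Its guard is removed only by the killer of $u$, after that process has put the child into $F$ at Line 14. From then on its count can only decrease. Finally, Lines 14 and 17 are applied to a node only by its killer, who executes exactly one of them.

\medskip\noindent{\em Proof of $I_2$ and $I_3$.}
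We use induction on steps. Suppose $F$ has the form in $I_2$, and list it from left to right as $f_1,f_2,\ldots$, so that $f_1$ is the head. Then $|f_2|>|f_3|>\cdots$. Also $|f_1|\ge|f_2|$, with equality only if $f_1$ is the left sibling of $f_2$. So the weights of $f_1,f_2,\ldots$ are strictly decreasing powers of two. By $I_1$, Lines 14 and 17 act on a node of $F$, and they preserve the formula for $M$.

\begin{itemize}
\item {\em Line 14.} The process has seen $\var{open}[u]$ raised, so $u$ has been the head. It is still in $F$, so it is still the head. After the step, $F$ has the required form with head $u0$. At Line 16 the process either kills $u0$ or sets its latch.
\item {\em Line 17, where $u$ is not the head.} The form and the head are unchanged. Since $m\ge w(f_1)>w(u)$, no latch is set.
\item {\em Line 17, where $u$ is the head.} If $F$ becomes empty, then $m=0$. Otherwise $0<m<w(u)$, and the highest bit of $m$ is $w(f_2)$. Write $f_2=x1$, where $x0$ is a prefix of $u$. Line 19 finds $j=|x|+1$ and sets exactly $\var{open}[f_2]$. Every later $f_i$ is $y1$ for some prefix $y0$ of $x$. So $F$ has the required form with head $f_2$.
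\end{itemize}
The only other $\set$ of an $\var{open}$ latch is at Line 6, for the root.

\medskip\noindent{\em Proof of $I_4$.}
The statement holds at the closing. Line 8 preserves it, since the process holds the parent of $u'$. Line 14 preserves it, since $u$ is dead and hence not held.

For Line 17 it suffices to show that no proper descendant of $u$ is held. This is trivial for a leaf. Otherwise we show that $\var{open}[u]$ was not raised when $u$ died. That suffices, because a process reaches a descendant of $u$ only by seeing this latch raised while it holds $u$. There are three calls of {\sc Retire} to consider.
\begin{itemize}
\item At Line 13, the latch was found unraised after the death.
\item At Line 15, the left sibling entered $F$ together with the node and still has its guard. So the node has never been the head, and $I_3$ applies.
\item At Line 16, by $I_3$ only the caller could have set the latch, and it has not.
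\end{itemize}

\noindent{\em Proof of $I_5$.}
The latch $\var{done}_g$ is set only by the process that empties $F$, and $F$ then stays empty. The root has died, so $g$ is closed. By $I_4$ no node is held, so no member is present. The other attempts of $g$ ceased to be present before the closing. Smaller groups are covered by $I_5$ for $g-1$.
\end{proof}

\end{document}
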